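# Dissipative Stochastic Hamiltonian Systems with Polynomial Potentials: Exponential Convergence in the Complex Domain, and Growth of High Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u(t,x,y)=\mathsf E_{x,y}f(X_t,Y_t)-\int f\,d\mu$, where $(X_t,Y_t)$ is a stochastic Hamiltonian system with additive noise and invariant law $\mu$. We assume that the system has a Lyapunov function $\Gamma$ of polynomial growth, and that $f$ is a Borel function bounded by a multiple of $\sqrt\Gamma$.

Suppose that the Hamiltonian is $\frac12|y|^2+V(x)$ and that, for some $k>1$, the potential and the friction are polynomials in $x$ of degrees at most $2k$ and $k-1$. We prove that $u(t,\cdot)$ is an entire function for each $t>0$ and that it tends to $0$ exponentially fast, locally uniformly in $\mathbf C^{2d}$. On bounded sets and for $t\ge1$, its derivatives of order $m$ are at most $C^{m+1}m^{\sigma m}e^{-\gamma t}$, with $\sigma=\frac{3k-2}{3k-1}$ in $x$ and $\sigma=\frac{2k-1}{3k-1}$ in $y$. For every odd $k\geq3$, both exponents are attained by a system with position-dependent friction. Analyticity can fail when the friction is a polynomial in $y$.

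For smooth coefficients with derivatives of polynomial growth and a Hamiltonian which is uniformly convex in $y$, we show that all the derivatives of $u$ decay at the rate of $u$ itself.

Keywords: stochastic Hamiltonian systems, invariant measure, degenerate parabolic equations, analytic smoothing, Girsanov transformation

AMS Subject Classification: Primary 60H10, 35K65; Secondary 60J60, 35B65

## 1. Introduction

We study the process $Z_t=(X_t,Y_t)\in\mathbf R^d\times\mathbf R^d$ defined by

$$dX_t=A(Z_t)\,dt,\qquad dY_t=B(Z_t)\,dt+dW_t,\qquad A:=\partial_yH,\quad B:=-\partial_xH-F\,\partial_yH. \tag{1.1}$$

Here $H$ is the Hamiltonian, $F$ is the friction and $W$ is a standard Brownian motion in $\mathbf R^d$. We write $z=(x,y)$ and $P_tf(z)=\mathsf E_zf(Z_t)$. When the process has a unique invariant law $\mu$, we set

$$u(t,z):=P_tf(z)-\int f\,d\mu .$$

Talay [13, Theorem 3.1] proved the following under a Lyapunov condition and several structural conditions. If $f$ is smooth and all its derivatives grow polynomially, then for each $m$ there are $C_m$, $s_m$ and $\gamma_m>0$ such that

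$$|D^mu(t,z)|\le C_m(1+|z|)^{s_m}e^{-\gamma_mt}. \tag{1.2}$$

This estimate is the basis of his expansion of the error of the implicit Euler scheme. His proof is an induction on $m$ which lowers the rate at each step and does not track $C_m$ or $s_m$. We address the dependence of all three quantities on $m$.

Our main result, Theorem 4.1, concerns $H=\frac12|y|^2+V(x)$ and $F=F(x)$, where $V$ and $F$ are polynomials of degrees at most $2k$ and $k-1$. Under Hypothesis 1.1 below, for Borel functions $f$ with $|f|\le\sqrt\Gamma$, for $t\ge1$ and for $m=|\alpha|+|\beta|\geq 1$, it gives

$$|\partial_x^\alpha\partial_y^\beta u(t,z)|\le C^{m+1}\,m^{\sigma_x|\alpha|+\sigma_y|\beta|}\,\big(1+|x|+|y|^{1/k}\big)^{\frac{k-1}2(3|\alpha|+|\beta|)}\sqrt{\Gamma(z)}\;e^{-\gamma t}, \tag{1.3}$$

where $C$ and $\gamma$ do not depend on $m$, and

$$\sigma_x:=\frac{3k-2}{3k-1},\qquad \sigma_y:=\frac{2k-1}{3k-1}. \tag{1.4}$$

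Both exponents are less than $1$, whatever the degree. Thus $u(t,\cdot)$ is entire, although $f$ is only measurable, the noise is degenerate and the force is superlinear.

Two further results complete this one.

- Theorem 3.1 needs Hypothesis 1.1 only. It gives (1.2) for measurable $f$ and $t\geq1$, with a rate independent of $m$, and it contains Talay's theorem.
- Theorem 5.1 shows that the exponents (1.4) cannot be lowered in the class above when $k\ge3$ is odd. It also shows that a polynomial friction depending on $y$ can destroy analyticity at all positive times.

The examples of Theorem 5.1 have an unbounded friction matrix. For constant friction we obtain only a weaker lower bound (Remark 5.1).

**Earlier work.** Geometric ergodicity was obtained from Lyapunov functions by Wu [18] and by Mattingly, Stuart and Higham [9]. For the Langevin equation, Kopec [8] simplified the proof of (1.2) and made its dependence on $f$ precise, and Journel [7] proved derivative estimates for singular potentials. When $\mu$ is a Gibbs measure, smoothing and decay in Sobolev norms are known from Hérau and Nier [6], Villani [16, 17] and Zhang [20]. In that setting the rate can be taken independent of the order; see [17].

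More recently, Ye and Zhang [19] bounded second derivatives, and some third derivatives, with dimension-free constants for potentials with bounded Hessian and large friction. Sun [12] found the optimal algebraic decay of the time derivatives and their gradients without confinement. Analytic and ultra-analytic smoothing for kinetic equations was proved by Morimoto and Xu [11], Cao, Xu and Xu [3], and Cao and Xu [2]. As far as we know, these last results do not allow a superlinear force, and analyticity of $P_tf$ has not been proved before for polynomial potentials of arbitrary degree.

Sections 2 and 3 combine classical tools. In particular, the functional in Lemma 2.2 is a local pointwise form of those of Hérau [5] and Villani [16]. Section 4 starts from the coupling by change of measure of Arnaudon, Thalmaier and Wang [1], with the cubic control that Guillin and Wang [4] used for kinetic equations. Controls which adapt to the path appear in the local gradient estimates of Thalmaier and Wang [14]. The new ingredient is to restart the cubic control on a shorter time scale each time the process reaches a higher level. This gives the cost exponential moments and allows arbitrary complex shifts of the initial point.

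**Notation and assumptions.** The generator of (1.1) is

$$L=A\cdot\partial_x+B\cdot\partial_y+\tfrac12\Delta_y .$$

We write $D^m$ for the family of derivatives of order $m$ in $z$. The letters $C$ and $c$ denote positive constants which may change from line to line. The following is assumed throughout.

**Hypothesis 1.1.** The function $H$ and the $d\times d$ matrix $F$ are smooth. They and all their derivatives have polynomial growth. There is $\nu>0$ such that $\partial_{yy}H\ge\nu I$. There is a $\mathcal C^2$ function $\Gamma\ge1$ of polynomial growth, tending to infinity at infinity, such that

$$L\Gamma\le-\delta\Gamma+M\quad\text{for some }\delta,M>0. \tag{1.5}$$

For a Borel function $f$ we set $\|f\|_\Gamma:=\sup|f|/\sqrt\Gamma$.

*Remark* 1.1. Conditions (1.17), (1.20) and (1.21) of [13] provide a function $\Gamma_0\geq1$ of polynomial growth which satisfies (1.5), $\Gamma_0\ge c|z|^c$ and $|\partial_y\Gamma_0|^2\le C\Gamma_0$. For $p\geq1$ we then have $L\Gamma_0^p\le-p\delta\Gamma_0^p+C_p\Gamma_0^{p-1}$. Together with condition (1.23) of [13], this gives Hypothesis 1.1 with $\Gamma=\Gamma_0^p$ for every $p\ge1$. All Borel functions of polynomial growth are therefore admissible for the systems of [13]. We use neither the boundedness assumptions of [13] nor its conditions (1.18), (1.19) and (1.22).

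**Example 1.1.** Let $F=I$ and $H=\frac12|y|^2+V(x)$, where $V\ge0$ is a polynomial such that $x\cdot\partial_xV\ge c(V+|x|^2)-C$. The usual function $\Gamma_0=1+H+\frac12x\cdot y+\frac14|x|^2$ (see [9]) satisfies $2L\Gamma_0=d-|y|^2-x\cdot\partial_xV$, and has the properties listed in Remark 1.1. This covers double wells and the Duffing oscillator $V=x^4/4$, which is the model example of [13]. For the latter, $k=2$, $\sigma_x=4/5$ and $\sigma_y=3/5$.

## 2. Moments, smoothness and ergodicity

**Lemma 2.1.** *The solution of* (1.1) *does not explode, and*

$$P_t\Gamma\le e^{-\delta t}\Gamma+M/\delta . \tag{2.1}$$

*Proof.* Apply Itô's formula to $e^{\delta t}\Gamma(Z_t)$, stopped on leaving the ball of radius $n$. By (1.5), the stopped process has expectation at most $\Gamma(z)+Me^{\delta t}/\delta$. Since $\Gamma$ tends to infinity, the exit times tend to infinity with $n$. Fatou's lemma gives (2.1). □

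We next prove an interior estimate whose constant depends polynomially on the size of the coefficients. Set $\mathcal D:=\partial_t-L$, so that

$$\mathcal D(\phi\psi)=\phi\,\mathcal D\psi+\psi\,\mathcal D\phi-\partial_y\phi\cdot\partial_y\psi. \tag{2.2}$$

For $0<r,\rho\le1$, let $\mathcal Q(r,\rho):=[t_0-r,t_0]\times\{|z-z_0|\le\rho\}$.

**Lemma 2.2.** *Let $U$ be a smooth $\mathbf R^n$-valued solution of $\mathcal DU=\mathcal MU$ on $\mathcal Q(r,\rho)$, where $\mathcal M$ is a smooth matrix. Suppose that $A$, $B$, $\mathcal M$ and their first derivatives in $z$ are bounded there by $\Lambda\ge1$. Then*

$$|DU(t_0,z_0)|\le C\Lambda^3r^{-3/2}\sup_{\mathcal Q(r,\rho)}|U|,$$

*where $C$ depends only on $d$, $n$, $\nu$ and $\rho$.*

*Proof.* Put $p_i=\partial_{x_i}U$ and $q_i=\partial_{y_i}U$. Differentiation of the equation gives

$$|\mathcal Dp|\le C\Lambda(|p|+|q|+|U|),\qquad \Big|\mathcal Dq_i-\sum_j\partial_{y_iy_j}H\;p_j\Big|\le C\Lambda(|q|+|U|).$$

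Let $\chi$ be a smooth function with values in $[0,1]$, supported in $\{|z-z_0|<\rho\}$, with $\chi(z_0)=1$. For $0<\varepsilon\le1$ set $w=\varepsilon(t-t_0+r)\chi^2$. Then $0\le w\le\varepsilon$ and, for $j=1,2,3$,

$$|\mathcal Dw^j|\le C\Lambda\varepsilon\,w^{j-1},\qquad|\partial_yw^j|\le C\sqrt\varepsilon\,w^{j-1/2}.$$

Write $n_1=w|p|$, $n_2=|q|$, $n_3=w^{3/2}|\partial_yp|$, $n_4=w^{1/2}|\partial_yq|$ and

$$\mathcal E=C(\Lambda\varepsilon+\sqrt\varepsilon)\big(n_1^2+n_2^2+n_3^2+n_4^2+|U|^2\big).$$

These bounds, (2.2) and $\partial_{yy}H\ge\nu I$ yield

$$\begin{aligned}
\mathcal D(w^3|p|^2)&\le-n_3^2+\mathcal E, & \mathcal D(-w^2p\cdot q)&\le-\nu n_1^2+n_3n_4+\mathcal E,\\
\mathcal D(w|q|^2)&\le-n_4^2+C\Lambda n_1n_2+\mathcal E,\qquad & \mathcal D|U|^2&\le-n_2^2+2\Lambda|U|^2 .
\end{aligned}$$

Consider

$$\Psi=w^3|p|^2-w^2p\cdot q+w|q|^2+K\Lambda^2|U|^2 .$$

For a large constant $K$,

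$$\mathcal D\Psi\le-\tfrac\nu2n_1^2-n_2^2-\tfrac12n_3^2-\tfrac12n_4^2+3\mathcal E+2K\Lambda^3|U|^2 .$$

We choose $\varepsilon=c/\Lambda$ with $c$ small, and get $\mathcal D\Psi\le C\Lambda^3|U|^2$. The function $w$ vanishes on the parabolic boundary, so the weak maximum principle gives $\Psi\le C\Lambda^3\sup|U|^2$. Finally, $\Psi\ge\frac12w^3|p|^2+\frac12w|q|^2$ and $w(t_0,z_0)=cr/\Lambda$. □

**Corollary 2.1.** *For each $m$ there are $C_m$ and $s_m$ such that every smooth solution of $\partial_tv=Lv$ on $\mathcal Q(r,1)$ satisfies*

$$|D^mv(t_0,z_0)|\le C_m(1+|z_0|)^{s_m}r^{-3m/2}\sup_{\mathcal Q(r,1)}|v|. \tag{2.3}$$

*Proof.* The second order part of $L$ has constant coefficients, so $[\partial^\alpha,L]$ has order at most $|\alpha|$. Hence $U_j=(\partial^\alpha v)_{|\alpha|\le j}$ solves $\mathcal DU_j=\mathcal M_jU_j$, where the entries of $\mathcal M_j$ are linear combinations of derivatives of $A$ and $B$. Apply Lemma 2.2 successively to $U_{m-1},\dots,U_0$, on cylinders of size $(r/m,1/m)$. □

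**Lemma 2.3.** *If $\|f\|_\Gamma<\infty$, then $P_tf(z)$ is a smooth solution of $\partial_tv=Lv$ on $(0,\infty)\times\mathbf R^{2d}$.*

*Proof.* By (2.3) and the equation, a locally bounded pointwise limit of smooth solutions is a smooth solution.

Suppose first that $f\in\mathcal C_b^\infty$. Multiply $A$ and $B$ by a smooth compactly supported function equal to $1$ on $\{|z|\le n\}$. The semigroup of the modified equation, applied to $f$, gives a smooth function bounded by $\sup|f|$ which solves $\partial_tv=Lv$ for $|z|<n$. By Lemma 2.1, these functions converge pointwise to $P_tf$. The monotone class theorem extends the conclusion to bounded Borel functions. Truncation and (2.1) give the general case. □

**Lemma 2.4.** *The process has a unique invariant law $\mu$. There are $K,\gamma>0$ such that, whenever $\|f\|_\Gamma<\infty$,*

$$|u(t,z)|\le K\|f\|_\Gamma\sqrt{\Gamma(z)}\,e^{-\gamma t}\quad\text{for all }t\ge0,\ z\in\mathbf R^{2d}. \tag{2.4}$$

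*Proof.* We use the following consequence of [10, Theorems 6.0.1 and 15.0.1]. Let $P$ be a strong Feller, irreducible and aperiodic Markov kernel on $\mathbf R^{2d}$. Suppose that $PU\le aU+C$, where $a<1$ and $U\ge1$ is continuous and tends to infinity. Then $P$ has a unique invariant law $\mu$, the function $U$ is $\mu$-integrable, and there is $\gamma>0$ such that $|P^nf-\int f\,d\mu|\le Ce^{-\gamma n}U$ whenever $|f|\le U$.

We take $P=P_1$ and $U=\sqrt\Gamma$. The drift condition follows from (2.1) and Jensen's inequality. Lemma 2.3 shows that $P_t$ is strong Feller for each $t>0$.

Fix $t>0$ and two points $z_0,z_1$. Choose a smooth path $x(\cdot)$ from $x_0$ to $x_1$ with $\dot x(0)=A(z_0)$ and $\dot x(t)=A(z_1)$. By uniform convexity, $y\mapsto A(x,y)$ is a diffeomorphism of $\mathbf R^d$. The relation $A(x(s),y(s))=\dot x(s)$ thus defines a smooth path from $y_0$ to $y_1$. The pair $(x,y)$ solves (1.1) with $W$ replaced by $y(s)-y_0-\int_0^sB(x,y)$. By Gronwall's lemma, $Z_t$ is close to $z_1$ when $W$ is uniformly close to this function. Hence $P_t(z_0,\cdot)$ charges every nonempty open set.

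If $P_1(z_0,E)>0$, the continuous function $P_{1/2}(\cdot,E)$ is positive on some open set, so that $P_1(z,E)>0$ for every $z$. Therefore $P_1$ is irreducible and aperiodic, and (2.4) holds at integer times. Each $\mu P_t$ is invariant for $P_1$, and so equals $\mu$. The relation $u(n+s)=P_su(n)$ and (2.1) extend (2.4) to all times. □

From now on, $\gamma$ is any positive number for which (2.4) holds with some $K$. No later step reduces it.

## 3. One decay rate for all the derivatives

**Theorem 3.1.** (i) *For each $m$ there are $C_m$ and $s_m$ such that, for all Borel functions $f$ with $\|f\|_\Gamma<\infty$, all $t>0$ and all $z$,*

$$|D^mu(t,z)|\le C_m\|f\|_\Gamma\,(t\wedge1)^{-3m/2}(1+|z|)^{s_m}e^{-\gamma t}.$$

(ii) *Suppose in addition that $\Gamma\ge c|z|^c$ and that every power $\Gamma^p$, $p\ge1$, satisfies an inequality of the form* (1.5). *If $f$ is smooth, $\|f\|_\Gamma<\infty$ and all the derivatives of $f$ have polynomial growth, then* (1.2) *holds for all $t>0$ with $\gamma_m=\gamma$.*

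By Remark 1.1, part (ii) contains [13, Theorem 3.1].

*Proof.* Part (i) follows from (2.3) with $r=(t\wedge1)/2$, from (2.4), and from the polynomial growth of $\Gamma$.

For (ii), it remains to consider $t\le1$. By (2.1) applied to the powers of $\Gamma$, all the moments of $Z_s$ are bounded by polynomials in $z$, uniformly in $s$. Itô's formula then gives $\partial_s^jP_sf=P_sL^jf$. Lemma 2.3, applied with a power of $\Gamma$, and (2.3) show that $s^{3m/2}|D^mP_sL^jf|$ is bounded by a polynomial in $z$, uniformly in $s\in(0,1]$.

We expand at time $1$:

$$P_tf=\sum_{j<N}\frac{(t-1)^j}{j!}P_1L^jf-\int_t^1\frac{(t-s)^{N-1}}{(N-1)!}P_sL^Nf\,ds .$$

In the integral we have $|t-s|\le s$. If $N-1\ge3m/2$, the derivatives of order $m$ of the right hand side are therefore bounded by a polynomial in $z$, uniformly in $t\in(0,1]$. □

## 4. Exponential decay in the complex domain

In this section we add the following assumption.

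**Hypothesis 4.1.** We have $H=\frac12|y|^2+V(x)$ and $F=F(x)$. For some real number $k>1$, the function $V$ is a polynomial of degree at most $2k$ and the entries of $F$ are polynomials of degree at most $k-1$.

Any polynomials $V(x)$ and $F(x)$ satisfy this for $k$ large. For $z=(x,y)\in\mathbf C^{2d}$, set

$$\|z\|:=\max\big(|x|,|y|^{1/k}\big).$$

Now $A(z)=y$ and $B(z)=-\partial_xV(x)-F(x)y$. Hence there is $C_1\ge1$ such that, for all $R\ge1$ and all complex $z$ with $\|z\|\le R$,

$$|B(z)|\le C_1R^{2k-1},\qquad|\partial_xB(z)|\le C_1R^{2k-2},\qquad|\partial_yB(z)|\le C_1R^{k-1}. \tag{4.1}$$

**Theorem 4.1.** *Suppose that Hypotheses* 1.1 *and* 4.1 *hold, and let $f$ be a Borel function with $\|f\|_\Gamma<\infty$. For each $t>0$, the function $u(t,\cdot)$ extends to an entire function on $\mathbf C^{2d}$. There is a constant $C$, independent of $f$, such that the following hold for all $t>0$ and $z\in\mathbf R^{2d}$.*

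(i) *For all $\zeta=(\xi,\eta)\in\mathbf C^{2d}$, with $\Omega=1+t^{-1}+\|z\|^{k-1}+\|\zeta\|^{k-1}$,*

$$\boxed{|u(t,z+\zeta)|\le C\|f\|_\Gamma\sqrt{\Gamma(z)}\,\exp\big(-\gamma t+C\Omega^3|\xi|^2+C\Omega|\eta|^2\big).} \tag{4.2}$$

(ii) *For all multi-indices with $m=|\alpha|+|\beta|\ge1$, with $\Omega_m=t^{-1}+\|z\|^{k-1}+m^{\frac{k-1}{3k-1}}$,*

$$\boxed{|\partial_x^\alpha\partial_y^\beta u(t,z)|\le C^{m+1}\|f\|_\Gamma\;m^{m/2}\,\Omega_m^{(3|\alpha|+|\beta|)/2}\sqrt{\Gamma(z)}\,e^{-\gamma t}.} \tag{4.3}$$

For $t\ge1$ we have $\Omega_m\le3(1+\|z\|)^{k-1}m^{(k-1)/(3k-1)}$, so (4.3) implies (1.3). For $t\geq 1$ and $z=0$, (4.2) gives

$$|u(t,\xi,\eta)|\le C\|f\|_\Gamma\exp\big(-\gamma t+C|\xi|^{3k-1}+C|\eta|^{3-1/k}\big). \tag{4.4}$$

The proof has four steps.

1. We construct an adapted shift of the path which equals $\zeta$ at time $0$, vanishes at time $t$, and is linear in $\zeta$.
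2. We bound an exponential moment of the cost of this shift, for complex $\zeta$.
3. Girsanov's theorem then expresses $P_tf(z+\zeta)$ as an expectation which is holomorphic in $\zeta$.
4. We combine this with (2.4) and Cauchy's inequalities.

### 4.1. A control which is restarted at each level

Fix $t>0$, a starting point $z\in\mathbf R^{2d}$ and a number

$$R\ge\max\big(1,\|z\|,t^{-1/(k-1)}\big). \tag{4.5}$$

In Subsections 4.1–4.3 the constants depend only on $d$, $k$ and $C_1$. Choose $\lambda\ge6$ with $\lambda^{k-1}\ge2$, and set

$$\varepsilon=C_1^{-1}\lambda^{1-2k},\qquad R_j=\lambda^jR,\qquad\tau_j=\varepsilon R_j^{1-k}\qquad(j\ge0).$$

Then $\varepsilon\lambda^k\le1$ and $\sum_j\tau_j\le2\tau_0\le R^{1-k}\le t$. Define stopping times by $T_0=0$ and

$$T_{j+1}=(T_j+\tau_j)\wedge\inf\{s\ge T_j:\|Z_s\|\ge R_{j+1}\}.$$

They are all at most $t$. By induction, $\|Z_{T_j}\|\le R_j$ and $\|Z_s\|\le R_{j+1}$ on $[T_j,T_{j+1}]$. We call this interval stage $j$. Let

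$$J=\min\{j:T_{j+1}=T_j+\tau_j\}$$

be the first stage which runs for its full length.

**Lemma 4.1.** *For all $j\ge0$,*

$$\mathsf P(J>j)\le2d\exp\Big(-\frac{R_j^{3k-1}}{2d\varepsilon}\Big). \tag{4.6}$$

*In particular, $J$ is almost surely finite.*

*Proof.* Let $W^*=\sup_{s\le\tau_j}|W_{T_j+s}-W_{T_j}|$. During stage $j$, (4.1) and the choice of $\varepsilon$ give

$$|X_s|\le R_j+\tau_jR_{j+1}^k\le2R_j,\qquad|Y_s|\le R_j^k+C_1\tau_jR_{j+1}^{2k-1}+W^*=2R_j^k+W^*.$$

If $J>j$, then $\|Z_{T_{j+1}}\|=\lambda R_j$. This forces $W^*\ge(\lambda^k-2)R_j^k\ge R_j^k$. By the strong Markov property of $W$ and the Gaussian maximal inequality for each coordinate, this event has probability at most $2d\exp(-R_j^{2k}/(2d\tau_j))$. □

We use the cubic polynomials $p_0(r)=(1-r)^2(1+2r)$ and $p_1(r)=r(1-r)^2$. Given $\zeta=(\xi,\eta)\in\mathbf C^{2d}$, set $\phi_0=\xi$ and $\dot\phi_0=\eta$. On each stage $j\le J$, define recursively

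$$\phi_s=p_0\Big(\frac{s-T_j}{\tau_j}\Big)\phi_{T_j}+\tau_j\,p_1\Big(\frac{s-T_j}{\tau_j}\Big)\dot\phi_{T_j}. \tag{4.7}$$

Both polynomials have a double zero at $1$, so $\phi$ and $\dot\phi$ vanish at $T_{J+1}$. We put $\phi_s=0$ for $s\ge T_{J+1}$.

The process $\phi$ is adapted, of class $\mathcal C^1$, and piecewise cubic with finitely many pieces. The times $T_j$ do not depend on $\zeta$. Thus $\Phi_s:=(\phi_s,\dot\phi_s)$ is a linear function of $\zeta$ with real random coefficients, and $\Phi_0=\zeta$, $\Phi_t=0$. The control associated with this shift is

$$h_s^\zeta:=\ddot\phi_s+B(Z_s)-B(Z_s+\Phi_s), \tag{4.8}$$

where $\ddot\phi$ is the right derivative of $\dot\phi$.

### 4.2. Exponential moments of the cost

Set

$$Q(\zeta):=R^{3k-3}|\xi|^2+R^{k-1}|\eta|^2 .$$

If $\|\zeta\|\le R$, then $Q(\zeta)\le2R^{3k-1}$.

**Lemma 4.2.** *For all $\zeta\in\mathbf C^{2d}$ with $\|\zeta\|\le R$,*

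$$\mathsf E\exp\Big(10\int_0^t|h_s^\zeta|^2ds\Big)\le C\exp\big(CQ(\zeta)\big).$$

*Proof.* For $j\le J$, let $N_j=|\phi_{T_j}|+\tau_j|\dot\phi_{T_j}|$. On $[0,1]$ we have

$$|p_0|+|p_0'|\le3,\qquad|p_1|+|p_1'|\le3,\qquad|p_0''|\le6,\qquad|p_1''|\le6 .$$

Therefore, during stage $j$,

$$|\phi_s|+\tau_j|\dot\phi_s|\le3N_j,\qquad\tau_j^2|\ddot\phi_s|\le6N_j. \tag{4.9}$$

Since $\tau_{j+1}\le\tau_j$, it follows that $N_j\le3^jN_0$. Moreover $N_0\le2R$, so that $N_j\le2R_j$.

By (4.9), $|\phi_s|\le6R_j$ and $|\dot\phi_s|\le6R_j^k/\varepsilon$ during stage $j$. The segment from $Z_s$ to $Z_s+\Phi_s$ thus lies in $\{\|\cdot\|\le CR_j\}$. From (4.1), (4.9) and $R_j^{k-1}=\varepsilon/\tau_j$ we get

$$|h_s^\zeta|\le|\ddot\phi_s|+CR_j^{2k-2}|\phi_s|+CR_j^{k-1}|\dot\phi_s|\le C\tau_j^{-2}N_j .$$

Let $\kappa=9\lambda^{3k-3}$. The contribution of stage $j$ to $\int|h_s^\zeta|^2ds$ is at most

$$C\tau_j^{-3}N_j^2\le C\kappa^j\tau_0^{-3}N_0^2\le C\kappa^jQ(\zeta).$$

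The control vanishes after stage $J$. Summing over $j\le J$, we obtain a constant $C_2$ such that

$$10\int_0^t|h_s^\zeta|^2ds\le C_2\kappa^JQ(\zeta). \tag{4.10}$$

The exponent in (4.6) grows faster in $j$ than this cost, because $\lambda^{3k-1}=\lambda^2\kappa/9\ge4\kappa$. More precisely, there is $c_2>0$ such that

$$\mathsf P(J=j)\le2d\exp\big(-c_2(4\kappa)^jR^{3k-1}\big)\quad\text{for all }j\ge1 .$$

Choose $j_0\ge1$ with $c_24^{j_0}\ge4C_2$. For $j\ge j_0$, the bound $Q(\zeta)\le2R^{3k-1}$ gives $C_2\kappa^jQ(\zeta)\le\frac12c_2(4\kappa)^jR^{3k-1}$. As $R\geq1$,

$$\mathsf E\exp\big(C_2\kappa^JQ(\zeta)\big)\le\exp\big(C_2\kappa^{j_0}Q(\zeta)\big)+2d\sum_{j\ge j_0}\exp\big(-\tfrac12c_2(4\kappa)^j\big).$$

With (4.10), this proves the lemma. □

### 4.3. Holomorphic extension of the semigroup

**Lemma 4.3.** *Let $\|g\|_\Gamma<\infty$ and $t>0$. Then $P_tg$ extends to an entire function. If $z\in\mathbf R^{2d}$, $R$ satisfies* (4.5) *and $\|\zeta\|\le R$, then*

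$$|P_tg(z+\zeta)|\le C\exp\big(CQ(\zeta)\big)\,\big(P_t(g^2)(z)\big)^{1/2}. \tag{4.11}$$

For real $\zeta$, this is a Harnack inequality of the type studied in [1, 4].

*Proof.* The dot product is extended to $\mathbf C^d$ bilinearly. Define

$$G^\zeta=\exp\Big(-\int_0^th_s^\zeta\cdot dW_s-\frac12\int_0^th_s^\zeta\cdot h_s^\zeta\,ds\Big).$$

Suppose first that $\zeta$ is real and $\|\zeta\|\le R$. Lemma 4.2 gives Novikov's condition. Hence $\tilde W_s=W_s+\int_0^sh_r^\zeta\,dr$ is a Brownian motion on $[0,t]$ under the probability $G^\zeta\,\mathsf P$. By (4.8), the process $\tilde Z=Z+\Phi$ satisfies

$$d\tilde X_s=\tilde Y_s\,ds,\qquad d\tilde Y_s=B(\tilde Z_s)\,ds+d\tilde W_s,\qquad\tilde Z_0=z+\zeta .$$

The coefficients are locally Lipschitz, so uniqueness in law holds. Since $\tilde Z_t=Z_t$,

$$P_tg(z+\zeta)=\mathsf E\big[g(Z_t)\,G^\zeta\big]. \tag{4.12}$$

Now let $\zeta$ be complex. The control $h_s^\zeta$ is a polynomial in $\zeta$ of bounded degree. Its coefficients are progressively measurable and have almost surely bounded paths. Integrating them one by one, we obtain a version of $G^\zeta$ which is almost surely the exponential of a polynomial in $\zeta$.

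Let $S=\int_0^t\operatorname{Re}h_s^\zeta\cdot dW_s$, $\langle S\rangle=\int_0^t|\operatorname{Re}h_s^\zeta|^2ds$ and $I=\int_0^t|h_s^\zeta|^2ds$. Then

$$|G^\zeta|^2\le e^{-2S+I}\le e^{-2S-4\langle S\rangle}\,e^{5I}.$$

We have $\mathsf E\,e^{-4S-8\langle S\rangle}\le1$. For $\|\zeta\|\le R$, the Cauchy–Schwarz inequality and Lemma 4.2 thus give

$$\mathsf E|G^\zeta|^2\le\big(\mathsf E\,e^{10I}\big)^{1/2}\le C\exp\big(CQ(\zeta)\big).$$

Consequently $\mathsf E|g(Z_t)G^\zeta|$ is bounded by the right hand side of (4.11), which is finite by (2.1).

We may therefore apply Fubini's theorem to Cauchy's formula on polydiscs. It shows that the right hand side of (4.12) is holomorphic in the convex open set $\{\|\zeta\|<R\}$. The functions obtained for two values of $R$ agree at the real points of the smaller set, by (4.12), and hence on all of it. Letting $R$ tend to infinity, we obtain an entire extension of $P_tg$. Such an extension is unique, so it does not depend on $z$. It satisfies (4.11) for $\|\zeta\|<R$, and by continuity for $\|\zeta\|=R$. □

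### 4.4. Proof of Theorem 4.1

Let $s=t\wedge1$ and $g=u(t-s,\cdot)$, so that $u(t,\cdot)=P_sg$. By (2.4) and (2.1),

$$P_s(g^2)(z)\le C\|f\|_\Gamma^2\,\Gamma(z)\,e^{-2\gamma t}.$$

We apply Lemma 4.3 at time $s$ with $R=\Omega^{1/(k-1)}$. This number satisfies (4.5) for the time $s$, and $\|\zeta\|\le R$. Since $Q(\zeta)=\Omega^3|\xi|^2+\Omega|\eta|^2$, we obtain (4.2).

For (4.3), consider the polydisc

$$|\xi_i|\le\sqrt m\,\Omega_m^{-3/2},\qquad|\eta_i|\le\sqrt m\,\Omega_m^{-1/2}\qquad(1\le i\le d).$$

As $\Omega_m\ge m^{(k-1)/(3k-1)}$, its points satisfy $|\xi_i|\le m^{1/(3k-1)}$ and $|\eta_i|\le m^{k/(3k-1)}$. Hence $\Omega\le C\Omega_m$ and $\Omega^3|\xi|^2+\Omega|\eta|^2\le Cm$ on the polydisc. Cauchy's inequalities and (4.2) give

$$|\partial_x^\alpha\partial_y^\beta u(t,z)|\le\alpha!\,\beta!\;m^{-m/2}\,\Omega_m^{(3|\alpha|+|\beta|)/2}\;Ce^{Cm}\|f\|_\Gamma\sqrt{\Gamma(z)}\,e^{-\gamma t}.$$

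The bound $\alpha!\,\beta!\le m^m$ completes the proof. □

## 5. Optimality of the exponents, and loss of analyticity

In this section $d=2$ and

$$H=\tfrac12|x|^2+\tfrac12|y|^2,\qquad F=\begin{pmatrix}a(x_2,y_2)&0\\0&1\end{pmatrix},\qquad f(z)=e^{-|x_1|}. \tag{5.1}$$

The second oscillator is autonomous and governs the damping of the first.

**Theorem 5.1.** *In both cases below, the system* (5.1) *satisfies Hypothesis* 1.1. *For every $t>0$ there is $c>0$ such that the stated bounds hold for all sufficiently large even integers $m$.*

(a) *Let $k\ge3$ be odd and $a=2+x_2^{k-1}$. Then Hypothesis* 4.1 *holds, and*

$$|\partial_{x_1}^mu(t,0)|\ge c^mm^{\sigma_xm},\qquad|\partial_{y_1}^mu(t,0)|\ge c^mm^{\sigma_ym}.$$

(b) *Let $a=2+y_2^2$. Then $|\partial_{x_1}^mu(t,0)|\ge c^mm^{5m/4}$. In particular, $u(t,\cdot)$ is not analytic at $0$.*

We first check the Lyapunov condition. The other parts of Hypothesis 1.1 are clear.

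**Lemma 5.1.** *If $a\ge2$ is a polynomial in $(x_2,y_2)$, the system* (5.1) *has a function $\Gamma$ as in Hypothesis* 1.1.

*Proof.* Let $e_1=4+x_1^2+y_1^2$ and $e_2=1+x_2^2+x_2y_2+y_2^2$. Then $Le_1=1-2ay_1^2$ and $Le_2=2-e_2$. Let $b=e_2^{-N}$, with $N$ so large that $ab$ is bounded. We have $|Lb|\le Cb$, and hence

$$L(b\,x_1y_1)=b(y_1^2-x_1^2-ax_1y_1)+x_1y_1\,Lb\le-\tfrac12bx_1^2+C_3\,ay_1^2$$

for some constant $C_3$. Set $K'=4\cdot8^N$, choose $K\ge K'$ with $2K-C_3K'\ge1$, and define

$$\Gamma=e_1(K+e_2)+K'b\,x_1y_1 .$$

Then $e_1e_2\le\Gamma\le Ce_1e_2$, and

$$L\Gamma\le K+e_2+e_1(2-e_2)-2y_1^2-\tfrac12K'bx_1^2 .$$

Where $e_2\ge8$, the right hand side is at most $K-e_1e_2/2$. Where $e_2\le8$, it is at most $K+16-e_1$. Thus $L\Gamma\le K+16-e_1e_2/8$ everywhere. □

Fix $t>0$. From now on the constants may depend on $t$. Start the second oscillator $(X^{(2)},Y^{(2)})$ at $0$ and write $a_s=a(X_s^{(2)},Y_s^{(2)})$. Put $\theta=\frac{3k-1}{k-1}$ in case (a) and $\theta=2$ in case (b).

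**Lemma 5.2.** *For each $0<\tau\le t\wedge1$ there is an event $E_\tau$, determined by $W^{(2)}$, such that $\mathsf P(E_\tau)\ge c\exp(-C\tau^{-\theta})$ and, on $E_\tau$,*

$$a_s\le C/\tau\ \text{ for }0\le s\le\tau,\qquad a_s\ge\tau^{-1}(s/\tau)^{2/3}\ \text{ for }\tau\le s\le t. \tag{5.2}$$

*Proof.* We choose a path $\bar x$ with $\bar x(0)=0$, using a fixed smooth function $\chi$ which vanishes near $0$.

- In case (a), let $\chi(r)=2r$ for $r\ge1$, $R=\tau^{-1/(k-1)}$ and $\bar x(s)=R\chi(s/\tau)$. Then $\int_0^t\ddot{\bar x}^2\le CR^2\tau^{-3}$ and $|\bar x|+|\dot{\bar x}|\le CR/\tau$ on $[0,t]$.
- In case (b), let $\chi(r)=2r^{1/3}$ for $r\ge1$, $R=\tau^{-1/2}$ and $\dot{\bar x}(s)=R\chi(s/\tau)$. Since $\chi'$ is square integrable, $\int_0^t\ddot{\bar x}^2\le CR^2/\tau$. Also $|\bar x|+|\dot{\bar x}|\le CR\tau^{-1/3}$ on $[0,t]$.

In both cases $h=\ddot{\bar x}+\dot{\bar x}+\bar x$ satisfies $\int_0^th^2\le C\tau^{-\theta}$.

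Let $E_\tau$ be the event that $(X^{(2)},Y^{(2)})$ stays within distance $1$ of $(\bar x,\dot{\bar x})$ on $[0,t]$. Since $R\ge1$, the bounds (5.2) hold on $E_\tau$.

The second oscillator is a continuous linear image of $W^{(2)}$, and $(\bar x,\dot{\bar x})$ is the image of $\int_0^\cdot h$. Thus $E_\tau$ is the translate by $\int_0^\cdot h$ of a symmetric set of paths. That set has positive Wiener measure and does not depend on $\tau$. By the Cameron–Martin formula and symmetry, the translation multiplies its measure by at least $\exp(-\frac12\int_0^th^2)$. □

*Proof of Theorem* 5.1. Given $W^{(2)}$, the first oscillator is linear, with homogeneous equation

$$\ddot v+a_r\dot v+v=0. \tag{5.3}$$

Let $\ell_x$ be the value at time $t$ of the solution with $v(0)=1$ and $\dot v(0)=0$. Let $g(s)$ be the value at time $t$ of the solution with $v(s)=0$ and $\dot v(s)=1$, and put $\ell_y=g(0)$. Conditionally on $W^{(2)}$, the variable $X_t^{(1)}$ is Gaussian, with mean $\ell_xx_1+\ell_yy_1$ and variance $\Sigma^2=\int_0^tg(s)^2ds$.

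With $w=v+\dot v$, equation (5.3) becomes

$$\dot v=w-v,\qquad\dot w=-(a_r-1)w+(a_r-2)v .$$

Since $a_r\ge2$, this system preserves the cone $\{v\ge0,\ w\ge0\}$. The solutions above start in this cone, with $w=1$. If $s$ is the starting time, they therefore satisfy

$$w(r)\ge\exp\Big(-\int_s^ra\Big),\qquad v(t)=e^{s-t}v(s)+\int_s^te^{r-t}w(r)\,dr .$$

Moreover $\ddot v+a_r\dot v=-v\le0$, which gives

$$0\le g(s)\le\int_s^t\exp\Big(-\int_s^ra\Big)dr .$$

On $E_\tau$, we deduce from (5.2) that $g(s)\le2\tau$ for $s\le\tau$ and $g(s)\le\tau(s/\tau)^{-2/3}$ for $s\ge\tau$. Altogether,

$$\ell_x\ge e^{-t},\qquad\ell_y\ge c\tau,\qquad\Sigma^2\le7\tau^3\qquad\text{on }E_\tau. \tag{5.4}$$

The function $e^{-|x_1|}$ is the characteristic function of the Cauchy law. For $x_2=y_2=0$ we thus have

$$P_tf(z)=\mathsf E\int_{\mathbf R}\exp\Big(i\omega(\ell_xx_1+\ell_yy_1)-\frac{\omega^2\Sigma^2}2\Big)\frac{d\omega}{\pi(1+\omega^2)} .$$

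As a function of $x_1$, with $y_1=0$, this is the Fourier transform of a finite positive measure. It is smooth by Lemma 2.3. Hence the even moments of the measure are finite and equal the absolute values of the derivatives at $0$:

$$|\partial_{x_1}^mu(t,0)|=\mathsf E\int_{\mathbf R}(\omega\ell_x)^m\,e^{-\omega^2\Sigma^2/2}\frac{d\omega}{\pi(1+\omega^2)}\qquad(m\text{ even}). \tag{5.5}$$

The same formula holds for $\partial_{y_1}^m$, with $\ell_y$ in place of $\ell_x$.

For $m$ large, take $\tau=m^{-1/\theta}$ and $\omega_m=\sqrt m\,\tau^{-3/2}$. The integrand in (5.5) is nonnegative, so we may restrict it to $E_\tau$ and to $\omega\in[\omega_m,2\omega_m]$. There $\omega^2\Sigma^2/2\le14m$. Furthermore $\mathsf P(E_\tau)\ge ce^{-Cm}$, and the interval has Cauchy measure at least $1/(5\pi\omega_m)$. By (5.4),

$$|\partial_{x_1}^mu(t,0)|\ge c^m\omega_m^m=c^mm^{(\frac12+\frac3{2\theta})m},\qquad|\partial_{y_1}^mu(t,0)|\ge c^m(\tau\omega_m)^m=c^mm^{(\frac12+\frac1{2\theta})m}.$$

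In case (a), $\frac12+\frac3{2\theta}=\sigma_x$ and $\frac12+\frac1{2\theta}=\sigma_y$. In case (b), $\frac12+\frac3{2\theta}=\frac54$. □

*Remark* 5.1. For constant friction we have the following weaker bound. In Example 1.1, suppose that $V$ has degree $2k>2$ and that $V\ge c|x|^{2k}-C$. The function $\psi(s,z)=\exp(-e^{-3s}H(z))$ satisfies

$$L\psi\le\tfrac32e^{-3s}|y|^2\psi\le\partial_s\psi\qquad(s\ge0).$$

By Itô's formula and Fatou's lemma, $0<P_te^{-H}\le\exp(-e^{-3t}H)$. The restriction of $P_te^{-H}$ to the $x_1$ axis is thus a nonzero entire function which is $O(\exp(-c|x_1|^{2k}))$ on the real line.

A nonzero entire function of order $\varrho$ has, for each $\epsilon>0$, modulus at least $\exp(-r^{\varrho+\epsilon})$ on some circles $|x_1|=r$ of arbitrarily large radius [15, Chapter VIII]. In view of (4.4), the order of our restriction therefore lies between $2k$ and $3k-1$ for every $t\geq1$.

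## 6. Conclusion

Under Hypothesis 1.1, differentiation costs nothing in the exponential rate, and the smoothness of $f$ matters only near $t=0$. When the kinetic energy is $\frac12|y|^2$ and the potential and the friction are polynomials in the position, the constants grow slowly enough for the Taylor series of $u(t,\cdot)$ to converge everywhere. The convergence to equilibrium then extends to $\mathbf C^{2d}$. For odd $k\geq3$ the exponents are optimal in this class, and the conclusion does not extend to all polynomial frictions depending on the velocity.

Two questions remain open. The first is the exact order of growth for constant friction: for the Duffing oscillator, Remark 5.1 places it between $4$ and $5$. The second concerns the implicit Euler scheme, which we have not treated. It would be useful to know whether (4.3) leads to bounds on the growth of the coefficients in the error expansion of [13, Theorem 5.1].
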